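# Dimensionality-Independent Error Bounds for Manhattan Non-negative Matrix Factorization with Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Manhattan non-negative matrix factorization (MahNMF) represents $m$-dimensional data by $r$ non-negative bases under the $\ell_1$ loss and is designed for heavy-tailed noise. For $n$ bounded observations, Liu and Tao proved a generalization error bound of order $\sqrt{mr\ln(mn)/n}$ and conjectured that a bound independent of $m$ exists. We prove this conjecture and remove the boundedness assumption. If the $\ell_1$ norm of an observation has a finite $p$-th moment, $p>1$, the generalization error is at most of order $(r^2/n)^{\min\{1/2,\,1-1/p\}}$, up to a power of $\ln n$. For every $p$ and $n$, we also determine the estimation errors of empirical risk minimization and of the best learning algorithm. Moments beyond the second do not improve the generalization rate, but they do improve the estimation rates. All three bounds are optimal for every $m\ge 3r$, up to powers of $\ln n$ and a factor $r^{o(1)}$.**

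***Index Terms*—Manhattan distance, non-negative matrix factorization, generalization error, estimation error, heavy tails.**

## I. INTRODUCTION

High-dimensional non-negative data, such as images and word counts, can often be described by additive combinations of a few parts. Non-negative matrix factorization (NMF) [1] learns these parts from examples. Its usual squared loss is sensitive to outliers, and MahNMF [2] replaces that loss by the Manhattan distance. Recent work on the computation of MahNMF includes [3].

The statistical theory has mostly concerned Euclidean losses. Maurer and Pontil [4] obtained dimensionality-independent bounds for coding schemes in Hilbert spaces, including NMF. Bucarelli et al. [5] treated center-based and subspace clustering. Gribonval et al. [6] and Liu, Tao and Xu [7] derived dimensionality-dependent bounds by covering the set of bases.

The closest earlier work is that of Liu and Tao [8]. For MahNMF with $\|x\|_1\le1$, their Theorem 2 bounds the generalization error, with probability $1-\delta$, by

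$$\sqrt{\frac{mr\ln(2mn)}{2n}}+\frac2n+\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{1}$$

We know of no later published bound for MahNMF that improves the polynomial dependence on $m$ or $r$. Two questions remain:

1) Can $m$ be removed, as conjectured in [8], and what dependence on $r$ is then necessary?
2) What accuracy is attainable for unbounded data, such as data with the Laplace noise that motivates MahNMF?

We answer both with upper and lower bounds whose exponents agree. For the upper bounds, we describe the bases coarsely by a short sequence of multiplicative updates and then refine the description by sampling rows. For the lower bounds, we make the reconstruction problem decode an error-correcting code.

Several ingredients come from earlier work. The updates follow Winnow [9], used for covering as in Zhang [10] and for sample compression in the sense of [11]. Row sampling is familiar from the approximation of zonoids [12], and chaining with information costs appears in [13]. In stochastic convex optimization, Feldman [14] used codes to construct bad empirical minimizers. Carmon, Livni and Yehudayoff [15] separated empirical minimization from uniform convergence by splitting the loss into a linear part and a non-negative remainder, and we adapt that splitting to our non-convex problem. Briët, Dvir and Gopi [16] related slow uniform convergence to locally decodable codes.

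Section II fixes the setting. Sections III and IV state the upper and lower bounds, Section V proves them, and Section VI concludes.

## II. PROBLEM SETUP

### A. Notation

We write $\|\cdot\|$ for the $\ell_1$ norm, $W_k$ for the $k$-th column of $W$, and $e_j$ for a coordinate vector. The letter $C$ denotes positive absolute constants, which may change from line to line. We put $L=\ln(en)$.

For $1<p\le\infty$, let $\mathcal P_p$ be the set of distributions on $\mathbb R_+^m$ with $E\|x\|^p\le1$. For $p=\infty$, this means $\|x\|\le1$ almost surely. The normalization loses nothing, because scaling the data scales every error by the same factor.

### B. MahNMF

The reconstruction error of $x$ under the bases $W\in\mathbb R_+^{m\times r}$ is

$$f_W(x)=\min_{h\in\mathbb R_+^r}\|x-Wh\|\in[0,\|x\|].$$

It is positively homogeneous in $x$ and unchanged when columns are rescaled. The *gain* of a single column $w$ is

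$$g_w(x)=\|x\|-f_w(x)=\sup_{t\ge0}\Big(2\sum_j\min(x_j,tw_j)-t\|w\|\Big).$$

*Lemma 1:* Let $x,y,v$ be non-negative vectors.

(a) $\|x-y\|-\|x-y-v\|\le2\sum_j\min(x_j,v_j)-\|v\|$.

(b) Deleting a column $w$ increases $f_W(x)$ by at most $g_w(x)$. This gain is zero if at least half the mass of $w$ lies outside the support of $x$.

(c) If $\|x\|\le1$ and all $\|W_k\|\ge1/2$, every optimal $h$ belongs to $\mathcal H=\{h\ge0:\|h\|\le4\}$.

### C. Generalization Error and Estimation Error

For independent and identically distributed observations $x_1,\dots,x_n$, define

$$R(W)=Ef_W(x),\qquad R_n(W)=\frac1n\sum_{i=1}^nf_W(x_i),\qquad R^*=\min_WR(W).$$

The *generalization error* is $\sup_W|R(W)-R_n(W)|$. The *estimation error* of learned bases $\widehat W$ is $R(\widehat W)-R^*$. An empirical risk minimization (ERM) algorithm returns any minimizer of $R_n$. Normalized bases form a compact set on which the loss is continuous, so these extrema are attained and can be selected measurably.

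## III. GENERALIZATION AND ESTIMATION ERROR BOUNDS

Put

$$\alpha=1-\frac1p,\qquad\bar\alpha=\min\{\alpha,\tfrac12\},\qquad n_*=r^{2+1/(2\alpha)}.$$

Three rates are defined by the following table. An entry larger than $1$ is replaced by $1$.

| Rate | $n\le n_*$ | $n\ge n_*$ |
|---|---|---|
| $\varepsilon_{\rm gen}$ | $(r^2/n)^{\bar\alpha}$ | $(r^2/n)^{\bar\alpha}$ |
| $\varepsilon_{\rm erm}$ | $(r^2/n)^{\alpha}$ | $r^{-1/2}(n_*/n)^{\bar\alpha}$ |
| $\varepsilon_{\rm opt}$ | $(r/n)^{\alpha/(1+2\alpha)}$ | $r^{-1/2}(n_*/n)^{\bar\alpha}$ |

The next three theorems hold for all $m,r,n,p$ and every distribution in $\mathcal P_p$.

*Theorem 1:* We have

$$E\sup_W|R(W)-R_n(W)|\le CL^{5/2}\varepsilon_{\rm gen}.$$

If $\|x\|\le1$, then with probability at least $1-\delta$,

$$\sup_W|R(W)-R_n(W)|\le\frac{CrL^{5/2}}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

This proves the conjecture of [8] and improves (1) once $m\ge CrL^4$. In expectation, a second moment already gives the same rate as boundedness.

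In [8], the estimation error is bounded by twice the generalization error. That step loses a polynomial factor when $p>2$.

*Theorem 2:* Every ERM algorithm satisfies

$$ER(\widehat W)-R^*\le CL^5\varepsilon_{\rm erm}.$$

For $n\le n_*$, compressing an empirical minimizer gives a further improvement.

*Theorem 3:* For each $p$, there is an algorithm returning $\widehat W\in\mathbb R_+^{m\times r}$ such that

$$ER(\widehat W)-R^*\le CL^5\varepsilon_{\rm opt}.$$

For fixed $p$ and fixed accuracy, a sample of size nearly linear in $r$ therefore suffices. For $p\ge2$ and accuracy $\epsilon\le r^{-1/2}$, the sample size is $r^{(3p-2)/(2p-2)}/\epsilon^2$ up to logarithms. Thus the tail of the distribution determines the exponent of $r$ even when the variance is finite.

## IV. LOWER BOUNDS

Let $r$ exceed an absolute constant and let $m\ge3r$. Write

$$\omega(r)=\exp\big(C\sqrt{\ln r\,\ln\ln r}\big)=r^{o(1)}.$$

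The following results hold for all $n$ and $p$.

*Theorem 4:* Some distribution in $\mathcal P_p$ has expected generalization error at least $\varepsilon_{\rm gen}/\omega(r)$. There are also a distribution in $\mathcal P_p$ and an ERM algorithm with expected estimation error at least $\varepsilon_{\rm erm}/\omega(r)$.

*Theorem 5:* For every algorithm returning $r$ non-negative bases, possibly at random, some distribution in $\mathcal P_p$ satisfies

$$ER(\widehat W)-R^*\ge\varepsilon_{\rm opt}/\omega(r).$$

Hence no exponent in the table can be improved, and dimension $3r$ is already essentially the hardest case.

## V. PROOFS

### A. Auxiliary Results

We use two standard inequalities [17].

- *Bernstein's inequality.* The average of $J$ independent copies of $Y\in[-b,b]$ differs from $EY$ by at most $\sqrt{2sEY^2/J}+2bs/J$, with probability at least $1-2e^{-s}$.
- *McDiarmid's inequality.* Suppose that a function of $n$ independent variables changes by at most $1/n$ when one variable changes. It then exceeds its mean by more than $\sqrt{\ln(1/\delta)/(2n)}$ with probability at most $\delta$.

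Let $S=(x_1,\dots,x_{2n})$ be a double sample and $\sigma_1,\dots,\sigma_n$ independent uniform signs. The $i$-th training example is $x_{n+i}$ if $\sigma_i=1$, and $x_i$ otherwise. In the upper-bound proofs, $R_n$ refers to these training examples and $R_{2n}$ to all of $S$. For $v\in\mathbb R^{2n}$, put

$$\operatorname{av}(v_i)=\frac1{2n}\sum_{i=1}^{2n}v_i,\qquad Z(v)=\frac1n\sum_{i=1}^n\sigma_i(v_i-v_{n+i}).$$

*Definition 1:* A discrete random variable $\theta$ is a *message of cost $K$* if there is a probability mass function $Q_S$, depending only on $S$, such that $\Pr(\theta=\cdot\mid S,\sigma)\le e^KQ_S(\cdot)$.

Costs add for messages that are independent given $(S,\sigma)$. A message taking at most $e^K$ values, in a set determined by $S$, has cost $K$.

*Lemma 2:* If $v$ is determined by $S$ and a message of cost $K$, then

$$E|Z(v)|\le\sqrt{8(K+1)\,E\operatorname{av}(v_i^2)/n}.$$

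*Proof.* For a fixed vector $v$ and $\lambda>0$,

$$E_\sigma\exp\big(\lambda|Z(v)|-2\lambda^2\operatorname{av}(v_i^2)/n\big)\le2.$$

By Definition 1, the corresponding expectation for the random vector is at most $2e^K$. Apply Jensen's inequality and optimize $\lambda$. ■

### B. Proof of Lemma 1

Part (a) follows from the identity

$$\|x-y\|=\|x\|+\|y\|-2\sum_j\min(x_j,y_j)\tag{2}$$

and the subadditivity of $\min(x_j,\cdot)$. For (b), take $v$ to be the contribution of $w$ to an optimal reconstruction. If half the mass of $w$ lies outside the support of $x$, then $2\sum_j\min(x_j,tw_j)\le t\|w\|$. For (c), comparison with $h=0$ gives $\|h\|/2\le\|Wh\|\le2\|x\|$. ■

### C. Proof of Theorem 1

Theorems 1–3 are trivial for $n<r$, so assume $r\le n$. Append a coordinate $0$ on which all observations vanish. Deleting row $0$ of a matrix cannot increase its loss, so this changes no minimal risk. We may normalize the columns, replacing any zero column by $e_0$.

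We first discretize the bases. Given $s\le2n$ points $\xi_1,\dots,\xi_s\in\mathbb R_+^m$ of norm at most one, define a probability vector $\mu$ by

$$\mu_j=\frac1{2s}\sum_i\xi_{ij}\quad(j\ge1),\qquad\mu_0=1-\sum_{j\ge1}\mu_j\ge\frac12.$$

Let $M=12n^3$. Let $\mathcal V_\mu$ consist of the matrices with column norms in $[1/2,1]$ and entries $V_{jk}\in\mu_j\{0,1/M,2/M,\dots,M\}$.

*Lemma 3:* For every $W$ with unit columns, there is $V\in\mathcal V_\mu$ such that, for all $x\in\mathbb R_+^m$ with $\|x\|\le1$,

$$|f_V(x)-f_W(x)|\le\frac1n+8\sum_{j,k}W_{jk}\mathbf 1\{x_j>\max_i\xi_{ij}\}.$$

*Proof.* For $j\ge1$, truncate $W_{jk}$ at $M\mu_j$ and move the excess to row $0$. This preserves $\|Wh\|$. By (2) and subadditivity, for $h\in\mathcal H$ it changes $\|x-Wh\|$ by at most $2\sum\min(x_j,4W_{jk})$, where the sum is over truncated entries.

If such an entry has $x_j\le\max_i\xi_{ij}$, then $x_j\le4n\mu_j\le4nW_{jk}/M$. These entries contribute at most $8nr/M$. Finally, round every entry down to a multiple of $\mu_j/M$, at a further cost of $4/M$. Since $(8nr+4)/M\le1/n$, Lemma 1(c) completes the proof. ■

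Linear programming duality gives

$$f_U(x)=\max\{\langle u,x\rangle:\|u\|_\infty\le1,\ U^Tu\le0\}.\tag{3}$$

Fix a rule $u(U,x)$ that selects a maximizer.

*Lemma 4:* Let $V\in\mathcal V_\mu$ and $0<\eta\le1$, and take at most $2n$ points $\xi_i$ of norm at most one. There is a non-negative matrix $U$ such that the vectors $u_i=u(U,\xi_i)$ satisfy $\langle u_i,V_k\rangle\le\eta$ for all $i,k$. Consequently,

$$f_U(\xi_i)\le f_V(\xi_i)+4\eta.\tag{4}$$

Given $\mu$ and the points, $U$ is specified by a list of at most $CrL/\eta^2$ pairs $(i,k)$. It therefore has at most $\exp(CrL^2/\eta^2)$ possible values.

*Proof.* Start with every column equal to $\mu$. While some pair $(i,k)$ violates the condition, multiply each $U_{jk}$ in that column by $1+\eta u_{ij}/2$, and recompute the dual vectors. By (3), this does not increase $\|U_k\|$.

The potential $\sum_jV_{jk}\ln(V_{jk}/U_{jk})$ starts at most at $\ln M$ and is always at least $\|V_k\|-\|U_k\|\ge-1$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, each update decreases it by at least $\eta^2/4$. Each column is thus updated at most $4(1+\ln M)/\eta^2$ times.

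At termination, $\|\xi_i-Vh\|\ge\langle u_i,\xi_i-Vh\rangle\ge f_U(\xi_i)-4\eta$ for every $h\in\mathcal H$. ■

The next lemma refines this description. Its error is small wherever (4) is nearly an equality.

*Lemma 5:* In Lemma 4, suppose that $\mu$ and the points depend only on $S$, and that $V$ depends on $(S,\sigma)$. Put

$$b_i=f_U(\xi_i)-4\eta,\qquad D_i=f_V(\xi_i)-b_i\ge0.$$

For $1/n\le\kappa\le1$, there is a message of cost $Cr^2L^3/\kappa$ which, together with $S$ and $U$, determines numbers $\hat f_i\in[0,1]$ satisfying

$$E\big[(\hat f_i-f_V(\xi_i))^2\mid S,\sigma\big]\le C(\kappa D_i+\kappa/r+1/n).$$

*Proof.* Put $\pi_j=\frac1r\sum_kV_{jk}$ and $\bar\xi_{ij}=\min(\xi_{ij},4r\pi_j)$. For $h\in\mathcal H$, we have $(Vh)_j\le4r\pi_j$. Writing $y=\bar\xi_i-Vh$, we obtain $\|\xi_i-Vh\|=\Lambda_i(h)+\Phi_i(h)$, where

$$\Lambda_i(h)=\|\xi_i\|-\sum_j(1-u_{ij})\bar\xi_{ij}-\langle u_i,Vh\rangle\ge b_i,$$

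$$\Phi_i(h)=\sum_j\big(|y_j|-u_{ij}y_j\big)\ge0.$$

*The message.* Let $J=\lceil C_0rL^2/\kappa\rceil$, with $C_0$ a large absolute constant. Make the following independent draws.

- Draw $J$ indices $j$ with probabilities $\pi_j$. Record $j$ and row $j$ of $V$.
- Draw $rJ$ pairs $(j,k)$ with probabilities $V_{jk}/r$. Record $(j,k,\pi_j)$.

Any remaining probability produces a blank, which contributes zero to the averages below.

Compare each record with a reference law that gives probability $1/2$ to the blank, and otherwise draws $j$ from $\mu$ and the other fields uniformly. Given $j$, a row has at most $(M^2+1)^r$ values, and $\pi_j$ has at most $rM^2+1$ values. Since $V_{jk}\le M\mu_j$, records of the two kinds cost $CrL$ and $CL$, respectively. The total cost is $CrJL$, as required.

*Estimating $\Lambda_i$.* For a record of the second kind, $ru_{ij}\mathbf 1\{k=k'\}$ has mean $\langle u_i,V_{k'}\rangle$, and $(1-u_{ij})\bar\xi_{ij}/\pi_j$ has mean $\sum_j(1-u_{ij})\bar\xi_{ij}\le2$. These variables are bounded by $8r$ and have second moments at most $16r$. Bernstein's inequality and a union bound over $i,k'$ show that the resulting estimates satisfy

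$$|\widehat\Lambda_i(h)-\Lambda_i(h)|\le\tau:=C\sqrt{\kappa/r}\tag{5}$$

for all $i$ and $h\in\mathcal H$, with probability at least $1-1/n$.

*Estimating $\Phi_i$.* Let $\widehat\Phi_i(h)$ be the average, over records of the first kind, of

$$\phi_h(j)=(|y_j|-u_{ij}y_j)/\pi_j\in[0,8r].$$

These functions satisfy $|\phi_h-\phi_{h'}|\le2r\|h-h'\|_\infty$.

For $0\le\ell\le\ell_*=\lceil\log_2(4r/\kappa)\rceil$, partition $\mathcal H$ according to the integer vector $\lfloor2^\ell h\rfloor$. The partitions are nested, and level $\ell$ has at most $(r+1)^{4\cdot2^\ell}$ cells. Let $\psi_\ell$ be the pointwise infimum of $\phi_{h'}$ over the cell containing $h$, and put $\psi_{-1}=0$. Then

$$0\le\psi_\ell-\psi_{\ell-1}\le8r2^{-\ell},\qquad0\le\phi_h-\psi_{\ell_*}\le\kappa/2.$$

Let $v_\ell$ be the mean of $\psi_\ell-\psi_{\ell-1}$, so that $\sum_\ell v_\ell\le\Phi_i(h)$. Apply Bernstein's inequality with $s=C2^\ell L$, and take a union bound over points, levels and cells. With probability at least $1-1/n$, every increment has sampling error at most $C\sqrt{rLv_\ell/J}+CrL/J$.

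There are at most $CL$ levels. By the Cauchy–Schwarz inequality and the choice of $C_0$,

$$|\widehat\Phi_i(h)-\Phi_i(h)|\le\sqrt{\kappa\Phi_i(h)}+\kappa\quad\text{for all }i,h.\tag{6}$$

*Taking the minimum.* Define

$$\widehat D_i=\Big(\min_{h\in\mathcal H}\big(\widehat\Lambda_i(h)+\widehat\Phi_i(h)\big)-b_i-\kappa\Big)_+.$$

The function $Y=\Lambda_i+\Phi_i-b_i$ has minimum $D_i$ and satisfies $Y\ge\Phi_i$. On (5) and (6), it is estimated within $\sqrt{\kappa Y}+\kappa+\tau$. Evaluating at its minimizer gives $\widehat D_i\le D_i+\sqrt{\kappa D_i}+\tau$.

We also have $\widehat D_i\ge D_i-3\sqrt{\kappa D_i}-\tau$. For $D_i\ge\kappa$, this follows because $Y-\sqrt{\kappa Y}$ is increasing in $Y\ge\kappa$. For $D_i<\kappa$, it follows from $\widehat D_i\ge0$.

Take $\hat f_i$ to be $b_i+\widehat D_i$ clipped to $[0,1]$. The failure events add at most $2/n$ to its mean squared error. ■

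We now combine the two descriptions. Write $\mathcal E(W)=R_{2n}(W)-\min R_{2n}$.

*Lemma 6:* Let $W$ be a function of the training sample, and put $G=E|R(W)-R_n(W)|$. Suppose that $1/n\le\eta\le1$ and $1\le B\le T\le\infty$, with $B$ finite, satisfy

$$E\mathcal E(W)\le\eta,\qquad E\big[\|x\|^2\mathbf 1\{B<\|x\|\le T\}\big]\le B\eta.$$

Then

$$G\le CL\sqrt{KB\eta/n}+2E\big[\|x\|\mathbf 1\{\|x\|>T\}\big]$$

in either of the following cases:

(a) $\eta\ge r^{-1/2}$ and $K=r^2L^3$;

(b) $W$ is determined by $S$ and a message of cost $K\ge rL^2/\eta^2$.

*Proof.* Put $a_i=\|x_i\|$ and $\xi_i=x_i/a_i$, with $\xi_i=0$ if $a_i=0$. Let $\tilde a_i=a_i\mathbf 1\{a_i\le T\}$ and $F_i=\tilde a_if_W(\xi_i)$. Comparing the training sample with the other half of $S$ gives

$$G\le E|Z(F)|+2E\big[\|x\|\mathbf 1\{\|x\|>T\}\big].$$

For any random numbers $0\le d_i\le C$, splitting at $a_i=B$ gives

$$E\operatorname{av}(\tilde a_i^2d_i)\le B\,E\operatorname{av}(a_id_i)+CB\eta.\tag{7}$$

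Build $\mu$ from all the $\xi_i$ and take $V$ from Lemma 3, so that $|f_V(\xi_i)-f_W(\xi_i)|\le1/n$. For each $t\in[1/n,1]$, we construct a vector $F^t$, determined by $S$ and a message of cost $CK\eta/t$, such that

$$E\operatorname{av}\big((F_i^t-F_i)^2\big)\le CBt.\tag{8}$$

Note that $K\ge rL^2/\eta^2$ in both cases.

For $t\ge\eta$, apply Lemma 4 with parameter $t$ and put $F_i^t=\tilde a_if_U(\xi_i)$. The cost is $CrL^2/t^2\le CK\eta/t$. By (4),

$$d_i:=|f_W(\xi_i)-f_U(\xi_i)|\le f_W(\xi_i)-f_U(\xi_i)+10t.$$

Since $R_{2n}(U)\ge\min R_{2n}$ and $Ea_i\le1$, we get $E\operatorname{av}(a_id_i)\le11t$. Now (8) follows from (7) and $d_i^2\le d_i$.

For $t<\eta$ in case (b), take $F^t=F$. In case (a), apply Lemmas 4 and 5 with parameters $\eta$ and $\kappa=t/\eta$, and put $F_i^t=\tilde a_i\hat f_i$. The cost is at most $CK\eta/t$. Because $\kappa/r$ and $1/n$ are at most $\kappa\eta$, the conditional mean of $(\hat f_i-f_W(\xi_i))^2$ is at most $C\kappa(D_i+\eta)$. As above, $E\operatorname{av}(a_i(D_i+\eta))\le7\eta$. Hence (7) again gives (8).

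Use conditionally independent messages for the dyadic values $t=1,1/2,\dots,t_*$, where $1/n\le t_*<2/n$, and write

$$F=F^1+\sum_{t<1}(F^t-F^{2t})+(F-F^{t_*}).$$

By (7), $E\operatorname{av}(F_i^2)\le CB$. Lemma 2 therefore bounds the contribution of $F^1$, and of each of the at most $CL$ increments, by $C\sqrt{KB\eta/n}$. The last term contributes at most $C\sqrt{B/n}$, because $|Z(v)|\le2\operatorname{av}|v_i|$. Since $K\eta\ge1$, the lemma follows. ■

*Proof of Theorem 1.* Let $W$ attain the generalization error. We always have $E\mathcal E(W)\le1$, so Lemma 6(a) applies with $\eta=1$. Put $A=rL^{5/2}/\sqrt n$. The claim is trivial if $A>1$.

For $p\ge2$, the choice $B=1$, $T=\infty$ gives $G\le CA$. For $p<2$, the choice $T=A^{-2/p}$, $B=T^{2-p}$ gives

$$G\le CAT^{1-p/2}+2T^{1-p}\le CA^{2\alpha}.$$

This proves the first assertion. McDiarmid's inequality gives the second. ■

### D. Proofs of Theorems 2 and 3

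Suppose that $ER_n(W)\le E\min R_n+\zeta$. We have $ER_{2n}(W)\le ER_n(W)+G/2$. Moreover, $E\min R_n$ is at most both $E\min R_{2n}$ and $R^*$. Therefore,

$$E\mathcal E(W)\le\zeta+G,\qquad ER(W)-R^*\le\zeta+G.\tag{9}$$

*Proof of Theorem 2.* Here $\zeta=0$. For $p\le2$, we have $\varepsilon_{\rm erm}=\varepsilon_{\rm gen}$, and Theorem 1 suffices.

For $p>2$, take $\eta=\min\{1,r^{-1/2}+G\}$, $B=\eta^{1-1/\alpha}$ and $T=\infty$. The truncated second moment in Lemma 6 is at most $B^{2-p}=B\eta$, or zero if $p=\infty$. Thus

$$G\le CA\,\eta^{1-1/(2\alpha)}.$$

If $G\le r^{-1/2}$, this gives $G\le CL^{5/2}r^{-1/2}(n_*/n)^{1/2}$. Otherwise $\eta\le2G$, and it gives

$$G\le CA^{2\alpha}\le CL^5r^{-1/2}(n_*/n)^\alpha.$$

The larger of these two rates is the table entry for $\varepsilon_{\rm erm}$. The estimation error is also at most $1$, so (9) completes the proof. ■

*Proof of Theorem 3.* For $n\ge n_*$, use ERM. Otherwise put $\epsilon=(rL^4/n)^{\alpha/(1+2\alpha)}$, which we may assume is at most $1$. Let $W$ be an empirical minimizer with unit columns, and let $\bar a$ be the average norm of the training examples. If $\bar a=0$, output fixed bases.

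Consider the distribution on normalized training examples with probabilities proportional to their original norms. Draw $s=\lceil r/\epsilon\rceil\le n$ points from it to define $\mu$. In any given coordinate, a further draw exceeds all of them with probability at most $1/(s+1)$. By Lemma 3, some choice of the $s$ points therefore gives $V\in\mathcal V_\mu$ with $R_n(V)\le R_n(W)+9\epsilon\bar a$.

Take the first such choice. Run Lemma 4 on the normalized training examples with parameter $\epsilon$, obtaining $U$, and output $U$ without row $0$. Then

$$R_n(U)\le\min R_n+13\epsilon\bar a.$$

Given $S$, the matrix $U$ is specified by $s$ indices and the list of updates, at cost $K=CrL^2/\epsilon^2$. Apply (9) and Lemma 6(b) to $U$ with

$$\zeta=13\epsilon,\qquad\eta=\min\{1,13\epsilon+G\},\qquad B=T=\epsilon^{1-1/\alpha}.$$

The tail expectation is at most $\epsilon$, and $L^2KB/n=C\epsilon$. Hence $G\le C\sqrt{\epsilon(13\epsilon+G)}+2\epsilon$, which implies $G\le C\epsilon$. The result follows from (9). ■

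### E. Proof of Theorem 4

The auxiliary notation of the upper-bound proofs is no longer in use. For an integer $d\ge2$, let

$$q=2^{\lceil d\log_2d\rceil},\qquad N=q^d=2^D.$$

Given a target $N_*\in[1,r]$, choose the largest $d$ with $N\le16N_*$ and $C_1ND\le r$. Here $C_1$ is an absolute constant large enough for the constructions below to fit. Successive values of $N$ differ by a factor of at most $q^C$, and $(\log_2q)^2\le CD\ln D$. Hence

$$N\ge q^{-C}N_*,\qquad D\le q^C,\qquad\ln q\le C\sqrt{\ln r\,\ln\ln r}.\tag{10}$$

Any fixed power of $q$ can thus be absorbed in $\omega(r)$.

A *word* is a function $z:\mathbb F_q^d\to\mathbb F_2$ with $z(0)=0$. Partition $\mathbb F_q^d$ into $\{0\}$ and the lines through $0$ with the origin removed. The number of parts is $Q\ge N/q$. At a point $a$, a part $P$ casts the *vote* $\sum_{v\in P}z(a+v)\in\mathbb F_2$.

*Lemma 7:*

(a) There is a set $I\subset\mathbb F_q^d$ with $|I|\ge N/q$ such that every assignment of bits to $I$ extends to a word whose votes at each $a$ all equal $z(a)$.

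(b) There is a set $\mathcal J$ of at most $CND$ *sites*, including *input sites* $(v,0),(v,1)$ for $v\ne0$, together with a non-negative matrix $\Gamma$ and vectors $y_{a,s}\in\{0,1,2\}^{\mathcal J}$, with the following property. For every word $z$, point $a$ and bit $s$, writing $[z]=\sum_{v\ne0}e_{(v,z(v))}$,

$$\min_{h\ge0}\|y_{a,s}-[z]-\Gamma h\|=2\,\#\{\text{votes of }z\text{ at }a\text{ different from }s\}.\tag{11}$$

The minimum is attained by a $0$–$1$ vector. Every row and column of $\Gamma$ has at most four nonzero entries, and every column has norm between $1$ and $5$.

*Proof.* Part (a) is the usual line decoding of Reed–Muller codes [18]. The polynomials of total degree at most $q-2$ that vanish at $0$ form a space of functions of dimension $\binom{q-2+d}{d}-1$. This is at least $N/q$, because the binomial coefficient exceeds $(q/d)^d\ge N/q$. Their values can therefore be prescribed freely on some set $I$ of this size. Each such polynomial sums to zero on every line, since $\sum_{t\in\mathbb F_q}t^i=0$ for $0\le i\le q-2$. Compose it with a nonzero $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$.

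For (b), we build a circuit that computes the votes. Fix an $\mathbb F_2$-basis $b_1,\dots,b_D$ of $\mathbb F_q^d$ and write $a=\sum a_ib_i$. Take wires $(i,v)$ for $0\le i\le D$, where wire $(0,v)$ carries $z(v)$. For $i\ge1$ and $t\in\{0,1\}$, a copy gate leads from $(i-1,v+tb_i)$ to $(i,v)$. It is *active* when $t=a_i$. Wire $(D,v)$ then carries $z(a+v)$.

Add the bits of each part by a binary tree of XOR gates, which are always active. The active circuit is a forest whose $Q$ outputs are the votes.

Give each gate $g$ one site and each wire $\ell$ two sites $(\ell,0),(\ell,1)$. The input sites are those of the wires $(0,v)$ with $v\ne0$. For every gate and every assignment $(t_\ell)$ of bits to its inputs, $\Gamma$ has the column

$$2e_g+\sum_{\ell\in\mathrm{in}(g)}e_{(\ell,1-t_\ell)}+e_{(\mathrm{out}(g),\,\bigoplus_\ell t_\ell)}.$$

The stated size and sparsity bounds follow. Let $y_{a,s}$ equal $2$ on active gates, $0$ on inactive gates, and $1$ on wire sites, with two exceptions. It vanishes at site $0$ of wire $(0,0)$, and at site $1-s$ of each output wire.

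Select, for each active gate, the column of its true inputs. This reproduces $y_{a,s}-[z]$ except for an error of $2$ at each output different from $s$.

For the reverse inequality, we give a dual vector $u$ as in (3). Put $u=-1$ on inactive gates and $u=0$ on trees with output $s$. On every other tree, put $u=-1$ at the true value of each wire, $u=1$ at its false value, and $u_g=-(i_g-1)/2$ at a gate with $i_g$ inputs.

In a column of such a gate, the wire sites contribute at most $i_g-1$. Indeed, true inputs give exactly this amount, while a false input loses $2$ and the output can regain at most $2$. Inactive gates are copy gates, so their columns contribute at most $-2+2$. Thus $\Gamma^Tu\le0$.

Finally, a tree with the wrong output and $k$ leaves contributes $k+1-\sum_g(i_g-1)=2$ to $\langle u,y_{a,s}-[z]\rangle$. This proves (11). ■

*Proof of Theorem 4.* Take $N_*=r$. The matrix $\Gamma$ has at most $r/2$ rows and columns. Complete it to $r$ columns by adding vectors $Ne_k+[z_k]$, where each $e_k$ is a new coordinate and each $z_k$ is a word from Lemma 7(a).

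Consider the points $x_{k,a}=Ne_k+y_{a,0}$ for $a\in I$. By Lemma 1(b), the added columns other than $k$ can be deleted. The coefficient of column $k$ can be taken to be $1$, since $\|[z_k]\|<N$. By (11), $f_W(x_{k,a})=2Qz_k(a)$.

After division by $CND$, we have $K\ge q^{-C}r^2$ points of norm at most one. Their losses can be set independently to $0$ or to a common value $\gamma_0\ge q^{-C}$. Keep $K'=\min\{K,2n\}\ge2$ of these points.

First use the uniform distribution on them, and assign loss $\gamma_0$ to the points seen fewer than $n/K'$ times. Each count has variance $v\ge n/(2K')\ge1/4$ and fourth central moment at most $7v^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{v/7}$. The expected generalization error is therefore at least $\gamma_0\sqrt{K'/n}/C$.

Next multiply the points by $(2n/K')^{1/p}$, give each probability $1/(2n)$, and put the remaining mass at $0$. This distribution belongs to $\mathcal P_p$ and has $R^*=0$. Bases with nonzero loss exactly on the unseen points have $R_n=0$, so they minimize the empirical risk. Each point is unseen with probability at least $1/2$. Their expected risk is thus at least $\gamma_0(K'/(2n))^\alpha/2$.

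By (10), the two examples prove the generalization bound for all $p$, and the ERM bound for $n\le n_*$. For $n\ge n_*$, the ERM bound follows from Theorem 5. ■

### F. Proof of Theorem 5

An arbitrary algorithm need not return the matrices just described. We add examples that make any departure from their form unprofitable.

Fix $N_*\in[1,r]$ and $0<\zeta\le N_*^{-1/2}$, and choose $N$ as above. For a sufficiently large absolute constant $C_2$, put

$$\lambda=\frac1{C_2D^2},\qquad\beta=\frac{\lambda\zeta}{24}\le\frac{\lambda}{6\sqrt N}.$$

**Coordinates and slots.** Embed $\mathcal J$ in $\mathbb F_8^t$, with $t$ minimal, and let $\mathcal K$ be the family of affine maps $\mathbb F_8^t\to\mathbb F_8$. Then $8|\mathcal J|\le|\mathcal K|\le64|\mathcal J|$. For uniform $k\in\mathcal K$, the labels $k(j)$ are uniform and pairwise independent.

A *block* has coordinates $\mathcal J\times\mathbb F_8$. For $y\in\mathbb R^{\mathcal J}$, let $y^k$ have entry $y_j$ at $(j,k(j))$ and zeros elsewhere. A block has two kinds of *slots*:

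- one *data slot* for each $k\in\mathcal K$;
- one *decoder slot* for each column of $\Gamma$ and each labeling of its support by elements of $\mathbb F_8$.

Take as many disjoint blocks as fit into $r$ slots, and add empty slots to reach exactly $r$. At least $r/C$ slots are data slots. Give each slot $c$ two private coordinates $e_c,e_c'$, and write $x(c)$ for the mass of $x$ on them. At most $3r$ coordinates are used.

The *box* of slot $c$ consists of the vectors $e_c+e_c'+y$ with the following *payloads* $y$. An empty slot has $y=0$. A decoder slot has $\lambda$ times its column of $\Gamma$, placed according to its labels. A data slot $k$ allows every $y=\frac\lambda Nw^k$, where $w$ has entries in $[0,1]$ on the input sites and zero elsewhere. Payloads have norm at most $5\lambda$, and boxes have diameter at most $2\lambda$.

**The examples.** Fix $0<\gamma\le1/3$ and hidden bits $\theta_{k,a}$, indexed by data slots $k$ and points $a\in I$. Define a finite measure $\nu$ with three parts.

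1) *Anchors*, of total weight $1$ per slot. For a data slot, take $e_k+e_k'+\frac\lambda N[z]^k$ with $z$ a uniform word. For any other slot, take the unique point of its box.

2) *Probes*, of total weight $\lambda$ per data slot. Take $e_k+\frac\lambda N[z]^k$ with $z$ a uniform word.

3) *Tests*, of total weight $\beta$ per data slot. Take
$$e_k+e_k'+\frac1N\sum_ce_c+\frac\lambda Ny_{a,s}^k,$$
where the sum is over the decoder slots of the same block whose labels agree with $k$. Here $a$ is uniform on $I$, and $s=\theta_{k,a}$ with probability $(1+\gamma)/2$.

All these points have norm at most $CD$. Say that a column $w$ *serves* slot $c$ if $w(c)>\|w\|/2$. A column serves at most one slot.

*Lemma 8:* For any column $w$, the $\nu$-integral of $g_w$ is at most $1/4$ when the anchors of the slot it serves, if any, are excluded.

*Proof.* Normalize $\|w\|=1$. At most three slots have $w(c)>1/4$. If $w$ does not serve such a slot, its gain on an anchor is at most twice the payload norm, hence at most $10\lambda$. The probes and tests of these slots contribute at most $CD\lambda$.

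Now consider slots with $w(c)\le1/4$. Empty slots give no gain. A decoder anchor gives positive gain only if $w$ has mass more than $1/4$ on its payload coordinates. Each coordinate belongs to at most $C$ decoder payloads, so this happens for at most $C$ slots. Their total contribution is at most $C\lambda$.

For the data slots, consider one block. Assign to each column of $\Gamma$ a home site in its support. Group coordinate $(j,i)$ with the private coordinates of the decoder slots whose home is $j$ and whose label there is $i$. Let $w_{j,i}$ be the mass of $w$ in this group, and let $\rho=\sum_{j,i}w_{j,i}\le1$.

Apart from its own private coordinates, an example of slot $k$ is supported on the groups $(j,k(j))$. Its mass in each group is at most $b$, where $b=\lambda/N$ for anchors and probes and $b=5/N$ for tests. Its gain is therefore at most $2Y_k$, where

$$Y_k=\sup_{t\ge0}\big(H_k(t)-t/4\big),\qquad H_k(t)=\sum_j\min(b,tw_{j,k(j)}).$$

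The function $H_k$ is nondecreasing and concave, with $H_k(0)=0$. Hence $Y_k>u$ implies $H_k(4u)>u$. For uniform $k$, the variable $H_k(4u)$ has mean at most $u\rho/2$. By pairwise independence, its variance is at most $bu\rho/2$. Markov's and Chebyshev's inequalities give

$$\Pr(Y_k>u)\le\rho\min\{1/2,\,2b/u\}.$$

Since $Y_k\le b|\mathcal J|$, integration yields $\sum_kY_k\le CND^2b\rho$. The masses $\rho$ of the blocks sum to at most one. The whole integral is thus at most $CD^2\lambda\le1/4$. ■

*Lemma 9:* For every $W$, there is a matrix $W^\circ$ with one column in each box such that $\int f_{W^\circ}\,d\nu\le\int f_W\,d\nu$. It does not depend on the hidden bits.

*Proof.* If exactly one column serves $c$, scale it to the form

$$w=(1+u)e_c+(1-u)e_c'+y,\qquad y(c)=0.$$

Let $W_c^\circ=e_c+e_c'+y^\circ$ be its coordinatewise projection onto the box. The distance between them is $\Delta_c=2|u|+\|y-y^\circ\|$. For all other slots, choose $W_c^\circ$ to be a fixed point of the box.

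Consider an anchor $x=e_c+e_c'+x'$ of a slot served exactly once. The private coordinates contribute at least $|1-t|+t|u|$ to $\|x-tw\|$. Since $x$ lies in the box, $\|x'-y\|=\|x'-y^\circ\|+\|y-y^\circ\|$. Hence

$$\|x'-ty\|\ge t\|x'-y\|-5\lambda|1-t|\ge\|x'-y^\circ\|+t\|y-y^\circ\|-7\lambda|1-t|.$$

Adding the two contributions and minimizing over $t\ge0$ gives

$$f_w(x)\ge\|x-W_c^\circ\|+\tfrac12\min\{1,\Delta_c\}.\tag{12}$$

Call such a slot and its column *good* if $\Delta_c\le1/2$. Let $s_0$ count the unserved slots, $s_1$ the slots served once that are not good, and $s_2$ the slots served more than once. There are as many columns as slots. Thus $s_2\le s_0$, and exactly $s_0+s_1+s_2$ columns are not good.

Define a restricted loss $\tilde f$. An anchor may use only the columns serving its slot, and a probe or test may use only good columns. A good column has zero gain on the anchors of other slots. Lemmas 1(b) and 8 therefore give

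$$\int(\tilde f-f_W)\,d\nu\le\tfrac14(s_0+s_1+s_2).\tag{13}$$

On anchors, $f_{W^\circ}\le2\lambda$. Together with (12), this gives

$$\int_{\rm anchors}(\tilde f-f_{W^\circ})\,d\nu\ge(2-2\lambda)s_0+\tfrac14s_1-2\lambda s_2+\tfrac12\sum_{c\text{ good}}\Delta_c.\tag{14}$$

For a probe or test $x$, let $h$ attain $\tilde f(x)$. A good column has $\|y\|\le1$. Removing its contribution cannot decrease the loss, so Lemma 1(a) gives $h_c(2+\|y\|)\le2x(c)+2h_c\|y\|$. Hence $h_c\le2x(c)$.

The integral of $x(c)$ over probes and tests is at most $3\lambda+\beta|\mathcal K|/N\le1/4$. Using the same coefficients with $W^\circ$ yields

$$\int_{\rm probes,\,tests}(\tilde f-f_{W^\circ})\,d\nu\ge-\tfrac12\sum_{c\text{ good}}\Delta_c.\tag{15}$$

By (13)–(15),

$$\int(f_W-f_{W^\circ})\,d\nu\ge(\tfrac74-2\lambda)s_0-(\tfrac14+2\lambda)s_2\ge0.\qquad■$$

*Lemma 10:* In Lemma 9, every data payload may be taken to be $\frac\lambda N[z_k]^k$ for some word $z_k$, again independently of the hidden bits.

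*Proof.* Suppose that all columns lie in their boxes, and let $\frac\lambda Nw^k$ be the payload of slot $k$. By Lemma 1(b), this column affects only the examples of slot $k$. By (12), their mean anchor loss is $\lambda(N-1)/N$, whatever $w$ is.

For a test, the private coordinates force coefficient $1$ on column $k$. On each included decoder slot, their cost is $1/N+2(h_c-1/N)_+$, which forces $h_c\le1/N$. Up to a constant, the test loss is therefore

$$\frac\lambda N\min_{0\le h\le1}\|y_{a,s}-w-\Gamma h\|.\tag{16}$$

This is $(\lambda/N)$-Lipschitz in $w$.

For a probe, the optimal coefficient lies in $[0,1]$, and the loss is affine on that interval. Put $\delta_v=|w_{(v,0)}-w_{(v,1)}|$. With independent uniform signs $\sigma_v$, the mean probe loss is a constant minus

$$\frac{\lambda}{2N}E\Big|\sum_{v\ne0}\sigma_v\delta_v\Big|.$$

Let $z(v)$ select the larger entry of each pair. Then $\|w-[z]\|=\sum_v(1-\delta_v)$.

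Write $\chi_j=E|\sigma_1+\dots+\sigma_j|$. The difference $\chi_{j+1}-\chi_j$ is the probability that $j$ signs sum to zero, which is at least $1/\sqrt{2N}$ for even $j<N$. Since $N-1$ is odd,

$$\chi_{N-1}-\chi_j\ge\frac{N-1-j}{3\sqrt N}\qquad(0\le j<N).$$

Replace each $\delta_v$ by an independent Bernoulli variable with that mean. Jensen's inequality gives

$$E\Big|\sum_v\sigma_v\delta_v\Big|\le\chi_{N-1}-\frac{\|w-[z]\|}{3\sqrt N}.$$

Rounding $w$ to $[z]$ thus saves at least $\frac{\lambda^2}{6N^{3/2}}\|w-[z]\|$ on the probes. It costs at most $\frac{\beta\lambda}N\|w-[z]\|$ on the tests, which is no larger. ■

*Proof of Theorem 5.* Divide all points by $CD$, so that their norms are at most one, and divide $\nu$ by $2r$. Multiply the test points by $\tau=\zeta^{1-1/\alpha}\ge1$ and divide their weights by $\tau$. By homogeneity, this last operation changes no risk. Put the remaining probability at $0$.

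For finite $p$, the $p$-th moment is at most $(1+\lambda+\beta/\zeta)/2\le1$. For $p=\infty$, we have $\tau=1$. The distribution therefore belongs to $\mathcal P_p$. The two tests indexed by $(k,a)$ have total probability

$$\pi=\frac{\beta}{2r|I|\tau}\le\frac{q\,\zeta^{1/\alpha}}{rN}.$$

Apply Lemmas 9 and 10 to the output $\widehat W$. Let $\mathrm{err}_{k,a}$ be the fraction of the votes of $z_k$ at $a$ that differ from $\theta_{k,a}$. All choices of words have the same mean anchor and probe losses. By Lemma 7(a), some choice makes every $\mathrm{err}_{k,a}$ zero. Comparing with that choice, (11) and (16) give

$$R(\widehat W)-R^*\ge\frac{\beta\lambda Q\gamma}{CDNr|I|}\sum_{k,a}\mathrm{err}_{k,a}.\tag{17}$$

We finish by Assouad's method [19]. Draw the hidden bits independently and uniformly, and set $\gamma=\frac13\min\{1,(n\pi)^{-1/2}\}$. The sample laws for two bit vectors that differ in one place have Kullback–Leibler divergence at most $3n\pi\gamma^2\le1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$.

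A uniformly chosen vote is a randomized estimate of $\theta_{k,a}$, so $E\,\mathrm{err}_{k,a}\ge1/4$. There are at least $r|I|/C$ pairs $(k,a)$. By (10) and (17), some choice of the hidden bits satisfies

$$ER(\widehat W)-R^*\ge q^{-C}\zeta\min\left\{1,\sqrt{\frac{rN_*}{n\zeta^{1/\alpha}}}\right\}.$$

Choose the parameters as follows.

| Range | $\zeta$ | $N_*$ |
|---|---|---|
| $n\le n_*$ | $\min\{1,(r/n)^{\alpha/(1+2\alpha)}\}$ | $\zeta^{-2}$ |
| $n\ge n_*,\ p\ge2$ | $r^{-1/2}$ | $r$ |
| $n\ge n_*,\ p<2$ | $(r^2/n)^\alpha$ | $r$ |

In each row, $1\le N_*\le r$ and $\zeta\le N_*^{-1/2}$, and the lower bound equals $q^{-C}\varepsilon_{\rm opt}$. By (10), the theorem follows. ■

## VI. CONCLUSIONS

The generalization error of MahNMF can be bounded without reference to the ambient dimension, under any moment condition of order greater than one. For every such condition and every sample size, we identified the exponents of the generalization error, the worst-case estimation error of ERM, and the minimax estimation error.

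The upper and lower bounds still differ by powers of $\ln n$ and by the factor $\omega(r)$, which comes from the Reed–Muller construction. The lower bounds do not cover $r<m<3r$. The algorithm of Theorem 3 starts from an empirical minimizer, and we make no claim about its computational efficiency.
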